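# Minimax Rates for Between-Study Heterogeneity in Meta-Mediation Analysis With Known or Accurately Estimated Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal meta-mediation analysis crosses $K$ outcome sources with $P$ mediator sources. The variation of the resulting indirect effects splits into an outcome-related part, a mediator-related part and an interaction. We determine how accurately these parts can be learned. We assume a binary mediator, a bounded outcome, Hölder-smooth mechanisms, and equally weighted studies of size $n$ with $2\le K\le P\le n$. For each part we prove a lower bound that applies to every estimator and every test. When the smoothness is known and the inverse probability weights are known or estimated accurately enough, a new estimator attains the bound up to a constant, or up to $\log n$ at one exceptional smoothness value. The rate has a spectral phase transition. Unlike the classical rate for a single bilinear effect, it depends on the two smoothness indices separately. It can stay flat while the number of mediator sources grows by a factor $\sqrt K$. In explicit regimes, all estimators that are unbiased for a series truncation of the target lose a power of $n$.

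**Keywords:** Meta-analysis, Natural Indirect Effect, Heterogeneity, Minimax lower bound, Spectral methods.

## 1 Introduction

An indirect effect can differ between studies because treatment acts differently on the mediator, or because the mediator acts differently on the outcome. Beclin, Courrèges-Vartanian, Lefebvre and Vo [1] separate these explanations. They combine the outcome mechanism of study $k$ with the mediator mechanism of study $p$, standardize to a target population, and apply a two-way ANOVA to the resulting table. Studies that never measured the outcome can also contribute columns to this table.

Their theory concerns the cells of the table and their average, for a fixed number of studies. The ANOVA components are estimated by substitution, and their simulations show bias when a component is near zero. This leaves open how much of the error can be removed, how little heterogeneity can be detected, and how much mediator-only studies help.

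These questions do not reduce to ordinary meta-analysis. The $KP$ cells are inner products between only $K+P$ unknown functions. An analyst may therefore be able to learn which studies resemble each other, and pool them, at covariate resolutions where no single study is informative.

In this paper, we show that the point at which such learning becomes possible enters the minimax rate. For a binary mediator, Hölder-smooth mechanisms and at most $n$ studies of size $n$, we first give a lower bound for each component. We then construct an estimator that projects the studies on estimated principal directions, with a rank that varies with the resolution. Given the smoothness indices and sufficiently accurate weights, it matches the lower bound, with a logarithmic loss only when an index equals $1/4$. Finally, we show that the usual remedy for plug-in bias, unbiased estimation of a truncated functional, can miss this rate by a power of $n$.

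## 2 Heterogeneity of standardized indirect effects

Studies $S=1,\dots,P$ record covariates $C\in[0,1]^q$, a binary treatment $A$ and a binary mediator $M$. The first $K$ also record an outcome $Y\in[0,1]$. The target population has covariate density $f_0$ and supplies an independent sample of covariates. The indicators $R$ and $\tilde R$ equal $0$ when $M$ and $Y$, respectively, are observed. We keep the missingness condition of [1].

**Assumption 1 (Missing at random).** $R\perp(M,Y)\mid A,C,S$ and $\tilde R\perp Y\mid M,A,C,R,S$.

### 2.1 Pre-existing results

Three lines of work bear on the problem. The first is the plug-in approach of [1], extended to federated survival data in [2]. If the row means carry independent errors of variance of order $1/n$, their sample variance has a bias of order $1/n$, however many studies there are. The efficiency theory in these papers concerns the standardized effects rather than the heterogeneity components.

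The second concerns a single quadratic or bilinear functional [3, 4, 5]. Let $s$ be the sum of the two Hölder exponents divided by the dimension. With a known design, the minimax rate is $n^{-1/2}+n^{-2s/(1+2s)}$. It depends on the exponents only through their sum, and it is attained by a U-statistic that is unbiased for a series truncation. We borrow the truncation and the random-bump priors of this literature.

The third concerns noisy vectors and matrices. Our second-moment calculations follow the method of [6]. For one Gaussian matrix, Thépaut and Verzelen [7] show that roots of unbiased statistics are minimax for the Frobenius norm and all even Schatten norms. Our targets are Frobenius norms of a *product* of two noisy matrices, and the analogous conclusion fails. The unbiased statistic for such a product is akin to the estimator of $\operatorname{tr}(\Sigma_1\Sigma_2)$ in [8].

The threshold for recovering a singular direction, and the use of a debiased Gram matrix for that purpose, are also known [9, 10, 11]. Detection thresholds for two correlated spiked matrices appear in [12]. Those results concern models with a few spikes. We assume neither low rank nor an eigenvalue gap, and we must combine all covariate resolutions.

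### 2.2 Estimands

Let $Q_k(x,m)=\mathbb E(Y\mid C=x,M=m,A=1,S=k)$ and $g_p(x,j)=\mathbb P(M=1\mid C=x,A=j,S=p)$. With $(a,a^*)=(1,0)$, the identification formula of [1] reads

$$
\zeta_{k,p}=\int u_kv_p\,dx,\qquad u_k=f_0\{Q_k(\cdot,1)-Q_k(\cdot,0)\},\qquad v_p=g_p(\cdot,1)-g_p(\cdot,0).
$$

Write $Z=(\zeta_{k,p})$, and let a dot denote a uniform average. The ANOVA components are

$$
\xi^2=\frac1K\sum_k(\zeta_{k,\cdot}-\zeta_{\cdot,\cdot})^2,\qquad
\eta^2=\frac1P\sum_p(\zeta_{\cdot,p}-\zeta_{\cdot,\cdot})^2,
$$

$$
\iota^2=\frac1{KP}\sum_{k,p}(\zeta_{k,p}-\zeta_{k,\cdot}-\zeta_{\cdot,p}+\zeta_{\cdot,\cdot})^2 .
$$

Each $T\in\{\xi,\eta,\iota\}$ has the form

$$
T=\|H_1ZH_2\|_F/\sqrt{KP}.
$$

Side 1 is the outcome side and side 2 is the mediator side. Side $i$ is *averaged* if $H_i$ projects on the constant vectors, and *centred* if $H_i$ projects on their orthogonal complement. Thus $\xi$ centres side 1 only, $\eta$ centres side 2 only, and $\iota$ centres both.

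### 2.3 Statistical assumptions

Let $h_k(\cdot,m)$ be the sub-density of $C$ on the event $\{A=1,M=m,R=\tilde R=0\}$ in study $k$. Let $h'_p(\cdot,j)$ be its sub-density on $\{A=j,R=0\}$ in study $p$. We call the collection $(f_0,h_k,h'_p)$ the *design*.

**Assumption 2 (Sampling).** The studies are independent, each has $n\ge9$ i.i.d. records, and $2\le K\le P\le n$.

**Assumption 3 (Positivity).** All design functions take values in $[c_0,1/c_0]$, where $0<c_0\le1/4$.

**Assumption 4 (Smoothness).** Every $u_k$ lies in the unit Hölder ball of exponent $q\alpha$, and every $v_p$ in that of exponent $q\beta$, where $\alpha,\beta>0$.

Let $\mathcal M$ be the set of laws satisfying Assumptions 1–4, and put $s=\alpha+\beta$. Constants in $\lesssim$ and $\asymp$ depend only on $q$, $c_0$ and the smoothness parameters, never on $n$, $K$ or $P$.

The *reference design* has uniform covariates in all populations, treatment assigned by a fair coin, no missing data, and $g_p(\cdot,1)\equiv1/2$.

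## 3 Minimax analysis of the ANOVA components

### 3.1 A lower bound

Fix $T$, and put $(J_1,\alpha_1)=(K,\alpha)$ and $(J_2,\alpha_2)=(P,\beta)$. For each side define

$$
N_i=nJ_i,\qquad
\tilde N_i=\begin{cases}n\sqrt{J_i}&\text{if centred},\\ nJ_i&\text{if averaged},\end{cases}
\qquad B_i=\tilde N_i^{\,2/(1+4\alpha_i)} .
$$

At a resolution of $d$ covariate cells, the effective sample size of side $i$ is

$$
N_i(d)=\begin{cases}N_i,&d<B_i,\\ \tilde N_i,&d\ge B_i.\end{cases}
$$

Informally, when $d<B_i$, a pattern of between-study differences of the largest permitted size can be learned, and the studies can be pooled along it. Beyond $B_i$ the pattern is hidden, which costs a factor $\sqrt{J_i}$. The critical resolution and the rate are

$$
D=\min\{d\in[1,\infty):\ d^{1+2s}\ge N_1(d)N_2(d)\},\qquad
\rho_T=\tilde N_1^{-1/2}+\tilde N_2^{-1/2}+D^{-s}. \tag{1}
$$

Splitting the minimum according to whether $d\ge B_1$ and whether $d\ge B_2$ gives

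$$
\begin{aligned}
D_\xi&=\operatorname{median}\Big\{(n^2K^{1/2}P)^{\frac1{1+2s}},\ (n^2K)^{\frac1{1+4\alpha}},\ (n^2KP)^{\frac1{1+2s}}\Big\},\\
D_\eta&=\operatorname{median}\Big\{(n^2KP^{1/2})^{\frac1{1+2s}},\ (n^2P)^{\frac1{1+4\beta}},\ (n^2KP)^{\frac1{1+2s}}\Big\},\\
D_\iota&=\min\Big\{D_\xi,\ D_\eta,\ \max\big[(n^2K)^{\frac1{1+4\alpha}},(n^2P)^{\frac1{1+4\beta}}\big]\Big\}.
\end{aligned} \tag{2}
$$

The last line uses the fact that $(\tilde N_1\tilde N_2)^{1/(1+2s)}$ is a weighted geometric mean of $B_1$ and $B_2$.

**Theorem 1.** *There is $c=c(q,\alpha,\beta)>0$ such that, for each $T\in\{\xi,\eta,\iota\}$, every test $\varphi$ and every estimator $\hat T$ satisfy*

$$
\sup_{\mathcal M:\,Z=0}\mathbb E\varphi+\sup_{\mathcal M:\,T\ge c\rho_T}\mathbb E(1-\varphi)\ge\frac12,
\qquad
\sup_{\mathcal M}\mathbb E|\hat T-T|\ge\frac{c\rho_T}{8}.
$$

*Both bounds remain true if the design is known to be the reference design.*

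Heterogeneity of size $c\rho_T$ therefore cannot be reliably distinguished from the absence of any indirect effect. The proof is in Appendix A.

### 3.2 A spectral estimation strategy

Take nine disjoint folds of size $\lfloor n/9\rfloor$ from each study. Let $\hat w_k$ and $\hat w'_p$ approximate the weights $w_k=f_0/h_k$ and $w'_p=1/h'_p$. They must take values in $[0,c_0^{-2}]$ and be independent of the first eight folds. We condition on them, and measure their error by

$$
\delta^2=\frac1K\sum_{k,m}\|(\hat w_k-w_k)(\cdot,m)\|_2^2+\frac1P\sum_{p,j}\|(\hat w'_p-w'_p)(\cdot,j)\|_2^2 .
$$

Define the pseudo-responses

$$
X=I(A=1,R=\tilde R=0)(2M-1)Y\hat w_k(C,M),\qquad X'=I(R=0)(2A-1)M\hat w'_p(C,A).
$$

Let $\mathcal V_\ell$ consist of the functions that are polynomials of degree at most $\lceil q\max(\alpha,\beta)\rceil$ on each of the $d_\ell=2^{q\ell}$ dyadic cubes, with $\mathcal V_{-1}=\{0\}$. Let $\psi_\ell$ be an orthonormal basis of $\mathcal V_\ell\ominus\mathcal V_{\ell-1}$, written as a column vector. For $\ell\ge1$, obtain it by rescaling one fixed basis to each cube of level $\ell-1$.

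For $t=1,\dots,4$, row $k$ of $\hat U^{(t)}_\ell$ is the mean of $X\psi_\ell(C)^\top$ over fold $t$ of study $k$. Row $p$ of $\hat V^{(t)}_\ell$ is the mean of $X'\psi_\ell(C)^\top$ over fold $4+t$ of study $p$.

> **Algorithm 1: Spectral estimation of a heterogeneity component**
>
> 1. Put $D_*=D$ if $s<1/2$, and $D_*=\max(\tilde N_1,\tilde N_2)$ otherwise. Use the levels with $d_\ell\le D_*$, and set $r_\ell=\lceil(D/d_\ell)^{s+1/2}\rceil$.
> 2. Call side $i$ *compressed* at level $\ell$ if it is centred, $s<1/2$, $D\le B_i$, $d_\ell>n$ and $r_\ell<J_i-1$.
> 3. If side 1 is compressed, diagonalize the quadratic form $z\mapsto z^\top\hat U_\ell^{(3)}\hat U_\ell^{(4)\top}z$ on the range of $H_1$. Let $\Pi_{1\ell}$ project on the eigenvectors of its $r_\ell$ largest eigenvalues. Otherwise put $\Pi_{1\ell}=H_1$. Define $\Pi_{2\ell}$ likewise from $\hat V_\ell^{(3)}$ and $\hat V_\ell^{(4)}$.
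> 4. For $t=1,2$, compute $\hat Z^{(t)}=\sum_\ell\Pi_{1\ell}\hat U^{(t)}_\ell\hat V_\ell^{(t)\top}\Pi_{2\ell}$.
> 5. Return $\hat\vartheta=\operatorname{tr}(\hat Z^{(1)\top}\hat Z^{(2)})/(KP)$ and $\hat T=\max(\hat\vartheta,0)^{1/2}$.

On a compressed side, only a bounded number of directions is kept at the finest level. More are kept at coarser levels, where noise matters less.

**Theorem 2.** *Let $\alpha,\beta\ne1/4$. At every law in $\mathcal M$, Algorithm 1 satisfies*

$$
\{\mathbb E(\hat\vartheta-T^2)^2\}^{1/2}\lesssim(\rho_T+\delta)(\rho_T+\delta+T),
\qquad
\mathbb E|\hat T-T|\lesssim\rho_T+\delta .
$$

*If $\alpha$ or $\beta$ equals $1/4$, the bounds hold with $\rho_T\log n$ in place of $\rho_T$.*

The proof is in Appendix B.

**Corollary 1.** *Let $\alpha,\beta\neq1/4$. The minimax absolute error for $T$ is of order $\rho_T$ in each of the following cases.*

*(a) The design is known, and the worst design allowed by Assumption 3 is considered.*

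*(b) The design is unknown and study-specific, and its functions lie in a fixed Hölder ball of exponent $q\gamma$ and radius at least 1. The target sample has at least $n$ records, and $n^{-\gamma/(1+2\gamma)}\lesssim\rho_T$.*

*Proof.* Both cases include the reference design, so Theorem 1 applies. In (a), take $\delta=0$. In (b), apply standard projection density estimators to the ninth folds and the target sample, and clip them to $[c_0,1/c_0]$. The resulting weights have $\mathbb E\delta\lesssim n^{-\gamma/(1+2\gamma)}$. ∎

*Remark 3.1.* If $s\ge1/2$, then $D^{-s}\le(\tilde N_1\tilde N_2)^{-1/4}$, so $\rho_\xi^2\asymp1/(n\sqrt K)$. With known weights and $\alpha,\beta\ne1/4$, an error of order $1/n$ in $\xi^2$ near zero can thus be reduced by a factor of order $\sqrt K$, and no further.

### 3.3 Unbiased estimation strategies

With known weights and no compression, $\hat\vartheta$ is unbiased for a truncation of $T^2$, as in the higher-order influence function approach [4]. This property alone limits the attainable rate. Put $\bar\rho_T=(\tilde N_1\tilde N_2)^{-s/(1+2s)}$.

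**Theorem 3.** *Fix any level $\ell\ge0$. Let $T_\ell$ be the value of $T$ after all $u_k$ and $v_p$ are projected on $\mathcal V_\ell$. Suppose that a statistic $\check\vartheta$ is unbiased for $T_\ell^2$ at every law with the reference design, smooth or not. Then some law in $\mathcal M$ with that design has $T\le\bar\rho_T$ and*

$$
\{\mathbb E(\check\vartheta-T^2)^2\}^{1/2}\gtrsim\bar\rho_T^{\,2}.
$$

The proof is in Appendix C. For $\alpha,\beta\ne1/4$, Algorithm 1 has root mean squared error $O\{\rho_T(\rho_T+\bar\rho_T)\}$ at all such laws. It is therefore better by a power of $n$ whenever $\rho_T/\bar\rho_T$ is polynomially small. Section 4 gives examples.

### 3.4 Heterogeneity tests

The hypothesis of no mediator-related heterogeneity in [1] says that every row of $Z$ is constant, that is, $\eta=\iota=0$. By (1) and (2), $\rho_\iota\ge\max(\rho_\xi,\rho_\eta)$.

Suppose the conditions of Corollary 1 hold for $\iota$. Reject when $(\hat\eta^2+\hat\iota^2)^{1/2}$ exceeds a large multiple of $\rho_\iota$. By Theorem 2 and Markov's inequality, this test has any prescribed small error probabilities once $(\eta^2+\iota^2)^{1/2}$ exceeds twice that threshold. By Theorem 1, no test, including the Wald test, can do so at a separation of smaller order. The same argument gives the separation rate $\rho_\iota$ for the hypothesis $\xi=\iota=0$ and for total heterogeneity.

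## 4 Illustration of the rates

Table 1 evaluates (1) and (2) for four models with the same total smoothness. The classical rate for a single cell is $n^{-1/3}$ in all four.

**Table 1.** Exponents $e$ such that $\rho_T\asymp n^{-e}$, for $K=P\asymp\sqrt n$ and $\alpha+\beta=1/4$. Bold entries beat the rate $\bar\rho_T$ of Theorem 3.

| $(\alpha,\beta)$ | Outcome-related $\xi$ | Mediator-related $\eta$ | Interaction $\iota$ |
|---|---|---|---|
| $(1/8,\,1/8)$ | 11/24 | 11/24 | 5/12 |
| $(1/10,\,3/20)$ | 11/24 | 11/24 | **25/56** |
| $(1/12,\,1/6)$ | **15/32** | 11/24 | **11/24** |
| $(1/20,\,1/5)$ | **1/2** | 11/24 | **11/24** |
| Exponent of $\bar\rho_T$ | 11/24 | 11/24 | 5/12 |

**The value of mediator-only studies.** Let $\alpha<\beta<1/4$ and $P_*=(n^2K)^{2(\beta-\alpha)/(1+4\alpha)}$. For admissible $P$ between $P_*$ and $P_*\sqrt K$, the median defining $D_\xi$ is its second entry. Hence

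$$
\rho_\xi\asymp(n^2K)^{-(\alpha+\beta)/(1+4\alpha)},
$$

which does not involve $P$. For example, take $\alpha=1/16$, $\beta=3/16$, $K=\sqrt n$ and a known design. The minimax error stays at order $n^{-1/2}$ while $P$ grows from $n^{1/2}$ to $n^{3/4}$. It then falls again, reaching $n^{-13/24}$ at $P=n$.

## 5 Conclusion

For a binary mediator and at most $n$ studies of size $n$, we have bounded from below the error in all three heterogeneity components of [1]. With known smoothness and known or accurately estimated weights, the bounds are attained, apart from a possible logarithm when an index equals $1/4$.

The main limitation concerns the weights. The function $h_k$ involves treatment assignment, missingness and the mediator law in the treated arm of study $k$. If these are unknown and rough, Theorem 1 still holds, but $\delta$ may dominate in Theorem 2, and we do not determine the minimax rate. We also do not treat adaptation to unknown smoothness or unequal study sizes.

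## Appendix A: Proof of the lower bound

For each of the three terms of $\rho_T$, we construct two priors on $\mathcal M$. Under the first, $Z=0$. Under the second, $T$ is at least a constant times that term. We show that the two mixtures have $\chi^2$ divergence at most 1, and hence total variation distance at most $1/2$. Taking the largest term proves the testing bound. Applying that bound to $\varphi=I(\hat T\ge c\rho_T/2)$ proves the estimation bound.

### A.1 A submodel

Use the reference design. In arm $A=1$, let $Y$ be Bernoulli with mean $\frac12+(M-\frac12)u_k(C)$. In arm $A=0$, let $M$ be Bernoulli with mean $\frac12-v_p(C)$, and let $Y$ be an independent fair coin. Give the analyst $n$ records from *each* arm of each study. The actual data can be simulated from these, so a lower bound for this larger experiment suffices.

Put $G=(2M-1)(2Y-1)$ in arm 1 and $G=1-2M$ in arm 0. Let $\mathbb P_0$ be the law with all $u_k=v_p=0$. The likelihood ratio with respect to $\mathbb P_0$ is $\mathcal L_1\mathcal L_2$, where

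$$
\mathcal L_1=\prod\{1+Gu_k(C)\},\qquad \mathcal L_2=\prod\{1+2Gv_p(C)\}.
$$

The first product runs over the $N_1$ arm-1 records of the outcome sources. The second runs over the $N_2$ arm-0 records. The two sides thus use independent data and have the same form.

Fix a smooth $\phi\neq0$, compactly supported in $(0,1)^q$, with $|\phi|\le1$. Put $c_\phi=\int\phi^2$. Partition $[0,1]^q$ into $d$ equal dyadic cubes. For $\lambda\in\{\pm1\}^d$, let $\phi_\lambda$ equal $\lambda_j$ times a translated and dilated copy of $\phi$ on cube $j$. Then

$$
\int\phi_\lambda\phi_{\tilde\lambda}=c_\phi O,\qquad O=\frac1d\sum_j\lambda_j\tilde\lambda_j .
$$

For amplitudes $0\le a,b\le1/2$ and uniformly distributed $\lambda$, set

$$
u_k=a\,\omega_k\phi_\lambda,\qquad v_p=\tfrac12\,b\,\omega'_p\phi_\lambda .
$$

On an averaged side, the pattern $\omega$ or $\omega'$ is the all-ones vector. On a centred side it is $(\varepsilon_1,-\varepsilon_1,\varepsilon_2,-\varepsilon_2,\dots)$, with a final zero if $J_i$ is odd. The $\varepsilon_j$ are either all $+1$ or independent fair signs, independent of everything else. We call the pattern *random* in the latter case and *fixed* in all other cases.

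Every pattern lies in the range of $H_i$ and has squared length in $[2J_i/3,J_i]$. Therefore

$$
T=\frac{c_\phi ab\,|\omega||\omega'|}{2\sqrt{KP}}\in[c_\phi ab/3,\ ab]. \tag{3}
$$

Let $\bar{\mathcal L}_1(\lambda)$ be $\mathcal L_1$ averaged over the pattern. With $\tilde\omega$ an independent copy of $\omega$,

$$
\mathbb E_0\{\bar{\mathcal L}_1(\lambda)\bar{\mathcal L}_1(\tilde\lambda)\}
=\mathbb E\prod_k(1+a^2c_\phi O\,\omega_k\tilde\omega_k)^n
\le\mathbb E\exp(na^2c_\phi O\,\omega^\top\tilde\omega).
$$

For a fixed pattern this is at most $\exp(N_1a^2|O|)$. For a random pattern, $\omega^\top\tilde\omega$ is twice a sum of $\lfloor K/2\rfloor$ independent signs, which gives the bound $\exp(n^2Ka^4O^2)$. Put $N_1^*=N_1$ for a fixed pattern and $N_1^*=\tilde N_1$ for a random one. In both cases,

$$
\mathbb E_0\{\bar{\mathcal L}_1(\lambda)\bar{\mathcal L}_1(\tilde\lambda)\}\le e^{t_1+t_1^2},\qquad t_1=N_1^*a^2|O|. \tag{4}
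$$

The same holds on side 2 with $t_2=N_2^*b^2|O|$.

We also use the following fact, which follows by integrating the tail. For all sufficiently small $\epsilon>0$,

$$
\mathbb P(W>z)\le2e^{-z^2/2}\ \ \forall z>0,\quad 0\le t\le2\epsilon^2(1+W)
\quad\Longrightarrow\quad \mathbb Ee^{t+t^2}\le2. \tag{5}
$$

### A.2 The term $D^{-s}$

Take $d=2^{q\ell}\in[D,2^qD]$, $a=\epsilon d^{-\alpha}$ and $b=\epsilon d^{-\beta}$. Assumption 4 holds for small $\epsilon$, and (3) gives $T\gtrsim D^{-s}$.

Make the pattern on side $i$ random exactly when that side is centred and $d\ge B_i$. Then $N_i^*=N_i(d)$. Put $\theta_1=N_1(d)a^2/\sqrt d$ and $\theta_2=N_2(d)b^2/\sqrt d$. Since $N_i(\cdot)$ is nonincreasing, the definitions of $D$ and $B_i$ give

$$
\theta_1\theta_2\le\epsilon^4,\qquad \theta_i\le\epsilon^2\ \text{ whenever pattern $i$ is random}. \tag{6}
$$

**Case 1: both $\theta_i\le\epsilon^2$.** Take $\mathbb P_0$ as the null. By (4), $1+\chi^2\le\mathbb Ee^{t+t^2}$, where $\lambda,\tilde\lambda$ are independent and $t=t_1+t_2\le2\epsilon^2\sqrt d\,|O|$. Hoeffding's inequality and (5) give $\chi^2\le1$.

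**Case 2: one $\theta_i$ exceeds $\epsilon^2$.** By symmetry, let it be $\theta_2$. By (6), pattern 2 is fixed and $\theta_1\le\epsilon^2$. For the null, set all $u_k=0$ and keep the prior on the $v_p$.

The side-2 data $\mathcal D_2$ have the same law under both mixtures. The likelihood ratio of the mixtures is $\mathbb E\{\bar{\mathcal L}_1(\lambda)\mid\mathcal D_2\}$, where only $\lambda$ is integrated out. Hence $1+\chi^2\le\mathbb Ee^{t_1+t_1^2}$, where $\lambda,\tilde\lambda$ are now conditionally independent draws from the posterior given $\mathcal D_2$.

Condition on the side-2 covariates, and suppose $n_j$ of them lie in cube $j$. Because pattern 2 is fixed, the products $\lambda_j\tilde\lambda_j$ are independent over $j$. Let $p_\pm$ be the probability mass functions of the responses $G$ in cube $j$ when $\lambda_j=\pm1$. Then

$$
0\le\mathbb E\lambda_j\tilde\lambda_j=\sum\frac{(p_+-p_-)^2}{2(p_++p_-)}
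\le\sum(\sqrt{p_+}-\sqrt{p_-})^2
\le2\{1-(1-b^2)^{n_j/2}\}\le2n_jb^2 .
$$

Here we used that two sign variables with means $\pm y$ have Hellinger affinity $\sqrt{1-y^2}$.

Since $\sum_jn_j=N_2$, the conditional mean $\mu$ of $O$ lies in $[0,2\theta_2/\sqrt d]$. By Hoeffding's inequality, $W=\sqrt d\,|O-\mu|$ has the tail required in (5). Moreover,

$$
t_1=\theta_1\sqrt d\,|O|\le2\theta_1\theta_2+\theta_1W\le2\epsilon^2(1+W).
$$

Thus $\chi^2\le1$ again.

### A.3 The terms $\tilde N_i^{-1/2}$

Replace $\phi_\lambda$ by the constant 1, so that $c_\phi=O=1$. Take $a=\epsilon\tilde N_1^{-1/2}$ and $b=1/2$. Make pattern 2 fixed, and make pattern 1 random if side 1 is centred. For the null, set all $u_k=0$ and keep the $v_p$.

By (4), $1+\chi^2\le e^{\epsilon^2+\epsilon^4}\le2$, while (3) gives $T\ge a/6$. Exchanging the sides gives the remaining term. This proves Theorem 1. ∎

## Appendix B: Proof of the upper bound

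For matrices, $\|\cdot\|$ is the operator norm and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. For a random matrix, put $\|\Delta\|_{L^4}=(\mathbb E\|\Delta\|^4)^{1/4}$, and let $\operatorname{Cov}\Delta$ be the covariance matrix of its entries.

### B.1 Preliminaries

The basis $\psi_\ell$ has $O(d_\ell)$ elements. Only boundedly many are nonzero at any point, and each is $O(\sqrt{d_\ell})$. Hence

$$
\sup_x\|\psi_\ell(x)\|_1\lesssim\sqrt{d_\ell}. \tag{7}
$$

By Assumption 1, $\mathbb E\{X\psi(C)\}=\int u_k^\circ\psi$ in study $k$ for every $\psi\in L^2$, where

$$
u_k^\circ=\sum_m(2m-1)Q_k(\cdot,m)h_k(\cdot,m)\hat w_k(\cdot,m).
$$

Likewise, $X'$ corresponds to $v_p^\circ=\sum_j(2j-1)g_p(\cdot,j)h'_p(\cdot,j)\hat w'_p(\cdot,j)$. These functions are bounded. Their root mean square $L^2$ distances from the $u_k$ and the $v_p$ are $O(\delta)$, and $\delta\lesssim1$.

Put $U_\ell=\mathbb E\hat U_\ell^{(t)}$ and $V_\ell=\mathbb E\hat V_\ell^{(t)}$, and let $a_\ell=\|U_\ell\|_F/\sqrt K$ and $b_\ell=\|V_\ell\|_F/\sqrt P$. Taylor approximation and Parseval's identity give numbers $\delta_\ell\ge0$ such that

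$$
a_\ell\lesssim d_\ell^{-\alpha}+\delta_\ell,\qquad b_\ell\lesssim d_\ell^{-\beta}+\delta_\ell,\qquad\sum_\ell\delta_\ell^2\lesssim\delta^2 .
$$

By the Cauchy–Schwarz inequality, there are $\delta'_\ell\ge0$ with

$$
a_\ell b_\ell\lesssim d_\ell^{-s}+\delta'_\ell,\qquad\sum_\ell\delta'_\ell\lesssim\delta,
\qquad\Big\|Z-\sum_{\ell\ge0} U_\ell V_\ell^\top\Big\|_F\lesssim\delta\sqrt{KP}. \tag{8}
$$

The pseudo-responses are bounded, and Assumption 3 gives $\mathbb E\{X^2\psi(C)^2\}\lesssim\|\psi\|_2^2$. Each error matrix $E=\hat U_\ell^{(t)}-U_\ell$ has independent centred rows, so

$$
\operatorname{Var}\langle\Theta,E\rangle\lesssim\|\Theta\|_F^2/n\quad\text{for every fixed }\Theta. \tag{9}
$$

The same holds on side 2.

We use one external result, stated as Theorem 1.4 in [13] and proved in [14]. Let $\Delta$ be a sum of independent, centred, self-adjoint $m\times m$ matrices, each of norm at most $\varrho$. Put $\sigma^2=\|\mathbb E\Delta^2\|$ and $\nu^2=\|\operatorname{Cov}\Delta\|$. For a universal $c_1$ and all $t>0$, with probability at least $1-me^{-t}$,

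$$
\|\Delta\|\le2\sigma+c_1\{\sqrt{\nu\sigma}\,(\log m)^{3/4}+\nu\sqrt t+\varrho^{1/3}\sigma^{2/3}t^{2/3}+\varrho t\}.
$$

Young's inequality and integration of the tail give, for $m\ge2$,

$$
\|\Delta\|_{L^4}\lesssim\sigma+\nu\log^{3/2}m+\varrho\log^2m. \tag{10}
$$

By self-adjoint dilation, (10) also holds for rectangular matrices. In that case $m$ is the sum of the two dimensions and $\sigma^2=\max(\|\mathbb E\Delta\Delta^\top\|,\|\mathbb E\Delta^\top\Delta\|)$.

### B.2 The cost of compression

**Lemma.** *Suppose side 1 is compressed at level $\ell$, and drop the index $\ell$. Then*

$$
\|(H_1-\Pi_1)U\|_{L^4}\lesssim\|U\|_F/\sqrt r+(Kd)^{1/4}/\sqrt n .
$$

*The analogous bound holds on side 2.*

*Proof.* Let $E_3,E_4$ be the errors of $\hat U^{(3)},\hat U^{(4)}$. Let the columns of $W_0$ be an orthonormal basis of the row space of $U$; there are at most $K$ of them. Put

$$
\Lambda=\|E_3W_0\|^2+\|E_4W_0\|^2+\|E_3E_4^\top\| .
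$$

Let $\mathcal G$ be the quadratic form in Step 3. Expand it and apply $xy\le x^2/4+y^2$ to the two cross terms. For unit $z$ in the range of $H_1$, this gives

$$
\big|\mathcal G(z)-|U^\top z|^2\big|\le\tfrac12|U^\top z|^2+\Lambda .
$$

By the min–max principle, eigenvalue number $r+1$ of $\mathcal G$ is at most $\frac32\|U\|_F^2/r+\Lambda$. This bounds $\mathcal G(z)$ when $\Pi_1z=0$. Since $|U^\top z|^2\le2\mathcal G(z)+2\Lambda$, we obtain

$$
\|(H_1-\Pi_1)U\|^2\le3\|U\|_F^2/r+4\Lambda .
$$

It remains to show that $(\mathbb E\Lambda^2)^{1/2}\lesssim\sqrt{Kd}/n$.

Put $L=\log n$. Compression implies $K\le n<d\le(n^2K)^{1/(1+4\alpha)}$. Thus all matrix dimensions below have logarithm $O(L)$, and

$$
L^j\,d/(n^2K)\lesssim1\quad\text{for every fixed }j. \tag{11}
$$

Let $E$ be $E_3$ or $E_4$. Let $W$ be a fixed matrix with at most $K$ columns, and let $|W|_*$ be its largest row norm. Write $EW$ as a sum over records. By (9) and (7), its parameters in (10) satisfy

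$$
\sigma^2\lesssim K\|W\|^2/n,\qquad\nu^2\lesssim\|W\|^2/n,\qquad\varrho\lesssim\sqrt d\,|W|_*/n .
$$

Here $m\le2K$ and $\log^{3/2}(2K)\lesssim\sqrt K$, so

$$
\|EW\|_{L^4}\lesssim\sqrt{K/n}\,\|W\|+L^2\sqrt d\,|W|_*/n. \tag{12}
$$

For $W=W_0$, the inequality $K\le d$ and (11) bound this by a multiple of $(Kd)^{1/4}/\sqrt n$. This handles the first two terms of $\Lambda$.

For the third term we need two bounds on $E_4$. First apply (10) to $E_4$ itself, with $\sigma^2\lesssim d/n$, $\nu^2\lesssim1/n$ and $\varrho\lesssim\sqrt d/n$. This gives $\|E_4\|_{L^4}\lesssim\sqrt{d/n}$.

Next, $|E_4^\top|_*$ is the norm of the block-diagonal matrix whose blocks are the columns of $E_4$. That matrix has $\sigma^2\lesssim K/n$, with the same bounds on $\nu$ and $\varrho$. Hence

$$
(\mathbb E|E_4^\top|_*^4)^{1/4}\lesssim L^{3/2}\sqrt{K/n}+L^2\sqrt d/n .
$$

Finally, condition on $E_4$ and apply (12) with $W=E_4^\top$. By (11),

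$$
\|E_3E_4^\top\|_{L^4}\lesssim\frac{\sqrt{Kd}}n\Big\{1+\frac{L^{7/2}}{\sqrt n}+L^4\sqrt{\frac d{n^2K}}\Big\}\lesssim\frac{\sqrt{Kd}}n .\qquad∎
$$

### B.3 Bias

Given the projections, $\hat Z^{(1)}$ and $\hat Z^{(2)}$ are i.i.d. with mean

$$
\tilde Z=\sum_{d_\ell\le D_*}\Pi_{1\ell}U_\ell V_\ell^\top\Pi_{2\ell}.
$$

Put $\tilde T=\|\tilde Z\|_F/\sqrt{KP}$. We claim that

$$
\{\mathbb E(\tilde T-T)^4\}^{1/4}\lesssim\rho_T+\delta. \tag{13}
$$

It suffices to bound $\|\tilde Z-H_1ZH_2\|_F/\sqrt{KP}$. By (8), the weight error and the omitted levels contribute $O(D_*^{-s}+\delta)$. Also $D_*^{-s}\le\rho_T$ under either definition of $D_*$.

At a retained level, the difference is

$$
(H_1-\Pi_{1\ell})U_\ell V_\ell^\top H_2+\Pi_{1\ell}U_\ell V_\ell^\top(H_2-\Pi_{2\ell}).
$$

We treat the first term; the second is symmetric. It vanishes unless side 1 is compressed, so we may assume $s<1/2$ and $d_\ell\le D\le B_1$. By the Lemma, it contributes at most a multiple of

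$$
a_\ell b_\ell/\sqrt{r_\ell}+b_\ell\,d_\ell^{1/4}\tilde N_1^{-1/2}. \tag{14}
$$

The choice of $r_\ell$ gives

$$
d_\ell^{-s}/\sqrt{r_\ell}\le D^{-s}(d_\ell/D)^{(1-2s)/4}.
$$

These bounds form a geometric series. With (8), the first terms in (14) therefore sum to $O(D^{-s}+\delta)$.

For the second terms, note that $d^{1/4}\tilde N_1^{-1/2}\le d^{-\alpha}$ whenever $d\le B_1$. The part involving $\delta_\ell$ thus sums to $O(\delta)$. The remaining part is

$$
\tilde N_1^{-1/2}\sum_{d_\ell\le D}d_\ell^{1/4-\beta}\lesssim
\begin{cases}
D^{1/4-\beta}\tilde N_1^{-1/2}\le D^{-s},&\beta<1/4,\\
\tilde N_1^{-1/2}\log n,&\beta=1/4,\\
\tilde N_1^{-1/2},&\beta>1/4.
\end{cases}
$$

This proves (13). It is the only step where the logarithm in Theorem 2 arises.

### B.4 Variance

Condition on the projections. For a centred random $K\times P$ matrix $\Delta$, define

$$
\mathcal N(\Delta)=\|\operatorname{Cov}\Delta\|_F^{1/2}/\sqrt{KP}.
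$$

Up to the scaling, this is the Schatten 4-norm of the linear map $\Theta\mapsto\langle\Theta,\Delta\rangle$ into $L^2$. It therefore satisfies the triangle inequality, whatever the dependence between the summands.

At level $\ell$, the error of $\hat Z^{(1)}$ is $\Pi_1(EV^\top+UF^\top+EF^\top)\Pi_2$. Here $E$ and $F$ are the independent errors of $\hat U^{(1)}_\ell$ and $\hat V^{(1)}_\ell$. Let $\kappa_i$ be the rank of $\Pi_i$, so that $\sqrt{\kappa_i}/N_i\le1/\tilde N_i$.

By (9), in the semidefinite order and up to constants,

$$
\operatorname{Cov}(\Pi_1EV^\top\Pi_2)\preceq\frac1n\,\Pi_1\otimes\Pi_2VV^\top\Pi_2,
\qquad
\operatorname{Cov}(\Pi_1EF^\top\Pi_2)\preceq\frac{d_\ell}{n^2}\,\Pi_1\otimes\Pi_2 .
$$

For the second bound, condition on $F$ and use that $\mathbb EFF^\top$ is diagonal with entries $O(d_\ell/n)$. The term $UF^\top$ is handled like $EV^\top$. The Frobenius norm is monotone on positive semidefinite matrices, so level $\ell$ contributes to $\mathcal N$ at most a multiple of

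$$
\frac{b_\ell}{\tilde N_1^{1/2}}+\frac{a_\ell}{\tilde N_2^{1/2}}+\Big(\frac{d_\ell\sqrt{\kappa_1\kappa_2}}{N_1N_2}\Big)^{1/2}. \tag{15}
$$

There are $O(\log n)$ levels. The first two terms therefore sum to $O\{\rho_T+\delta\sqrt{(\log n)/n}\}=O(\rho_T+\delta)$.

The third term is at most $\{d_\ell/(\tilde N_1\tilde N_2)\}^{1/2}$. Its sum over $d_\ell\le\max(\tilde N_1,\tilde N_2)$ is $O(\rho_T)$. This covers all levels when $s\ge1/2$, and all levels with $d_\ell\le n$.

Now let $s<1/2$ and $n<d_\ell\le D$. The left limit $N_i(D-)$ equals $N_i$ if $D\le B_i$, and $\tilde N_i$ otherwise. In the former case $\kappa_i\le r_\ell$. In both cases, therefore,

$$
\sqrt{\kappa_i}/N_i\le\sqrt{r_\ell}/N_i(D-).
$$

Since $D>1$, letting $d\uparrow D$ in (1) shows that $D^{1+2s}\le N_1(D-)N_2(D-)$. The third term of (15) is thus at most

$$
D^{-s}(r_\ell d_\ell/D)^{1/2}\le\sqrt2\,D^{-s}(d_\ell/D)^{(1-2s)/4}.
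$$

Summing over the levels gives the deterministic bound

$$
\mathcal N_*:=\mathcal N(\hat Z^{(1)}-\tilde Z)\lesssim\rho_T+\delta. \tag{16}
$$

### B.5 Risk

Put $\Gamma=\operatorname{Cov}\hat Z^{(1)}$. Given the projections, $\hat\vartheta$ has mean $\tilde T^2$ and variance

$$
\frac{2\langle\tilde Z,\Gamma\tilde Z\rangle+\|\Gamma\|_F^2}{(KP)^2}\le2\tilde T^2\mathcal N_*^2+\mathcal N_*^4 .
$$

Together with (13) and (16), this proves the first bound of Theorem 2.

For the second bound, use $|\hat T-T|\le|\hat\vartheta-T^2|^{1/2}$ when $T\le\rho_T+\delta$, and $|\hat T-T|\le|\hat\vartheta-T^2|/T$ otherwise. ∎

## Appendix C: Proof of the bound for unbiased estimators

Put $\bar d=(\tilde N_1\tilde N_2)^{1/(1+2s)}$, so that $\bar\rho_T^{\,2}=\bar d^{-2s}=\bar d/(\tilde N_1\tilde N_2)$. We use the submodel of Section A.1.

**Case $d_\ell\le\bar d$.** Choose $\phi$ orthogonal to all polynomials of the degree used in $\mathcal V_\ell$. A normalized high-order derivative of a smooth bump will do. Take a dyadic partition with $d\in[\bar d,2^q\bar d]$ cubes, $a=\epsilon d^{-\alpha}$, $b=\epsilon d^{-\beta}$, any $\lambda$, and fixed patterns.

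This law lies in $\mathcal M$, and (3) gives $\bar\rho_T\lesssim T\le\bar\rho_T$. All projections on $\mathcal V_\ell$ vanish, so $\mathbb E\check\vartheta=0$. The bias alone gives the claim.

**Case $d_\ell>\bar d$.** Take $d=d_\ell$ and $\phi\equiv1$, so that $\phi_\lambda\in\mathcal V_\ell$. Use random patterns on the centred sides. The likelihood ratio $\mathcal L(a,b)$ of the mixture with respect to $\mathbb P_0$ is a polynomial in $(a,b)$ with bounded random coefficients.

By unbiasedness and (3), $\mathbb E_0\{\check\vartheta\mathcal L(a,b)\}=c_2a^2b^2$ on $[0,1/2]^2$, for a constant $c_2\ge1/9$. The coefficient $\mathcal L_{22}$ of $a^2b^2$ therefore satisfies $\mathbb E_0(\check\vartheta\mathcal L_{22})\ge1/9$.

Moreover, $\mathbb E_0\mathcal L_{22}^2$ is the coefficient of $(a\tilde a)^2(b\tilde b)^2$ in

$$
\mathbb E_0\{\mathcal L(a,b)\mathcal L(\tilde a,\tilde b)\}
=\mathbb E\prod_k(1+a\tilde aO\omega_k\tilde\omega_k)^n\prod_p(1+b\tilde bO\omega'_p\tilde\omega'_p)^n .
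$$

The coefficient of $(a\tilde a)^2$ in the first product is

$$
\tfrac12O^2\Big\{n^2(\omega^\top\tilde\omega)^2-n\sum_k\omega_k^2\tilde\omega_k^2\Big\}.
$$

We have $\mathbb E(\omega^\top\tilde\omega)^2=K^2$ on an averaged side and $\mathbb E(\omega^\top\tilde\omega)^2\le2K$ on a centred side. Given $O$, the mean absolute value of this coefficient is thus at most $2O^2\tilde N_1^2$. The second product is treated in the same way, and the two are independent given $O$.

Since $\mathbb EO^4\le3/d^2$, it follows that $\mathbb E_0\mathcal L_{22}^2\le12(\tilde N_1\tilde N_2/d)^2$. The Cauchy–Schwarz inequality now gives

$$
(\mathbb E_0\check\vartheta^2)^{1/2}\gtrsim d/(\tilde N_1\tilde N_2)\ge\bar\rho_T^{\,2}.
$$

The law $\mathbb P_0$ lies in $\mathcal M$ and has $T=0$, which proves Theorem 3. ∎
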